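\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\kb}{\mathbf{k}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\alg}{\textsf{ROAR-Fed}}

\begin{document}

\title{One Gradient per Client: A Short Convergence Proof for RIS-Assisted Over-the-Air Federated Learning}
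\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ROAR-Fed, due to Mao and Yener, is an over-the-air federated learning algorithm that adapts local computation, transmit power and a reconfigurable intelligent surface (RIS) to imperfectly known channels. In this paper, its non-convex convergence bound is given a short and complete proof, with the same constants and the same range of learning rates. The existing argument follows gradient noise and drift along every local trajectory. We observe that, by convexity, it is enough to examine a single stochastic gradient from each client. A communication round is then analyzed as one step of biased stochastic gradient descent. The reduction also eliminates a correlation term that the existing argument omits, and whose omission makes one of its intermediate inequalities false. Exact examples exhibit this failure, and show that the bound needs two conventions implicit in the original analysis: the noise parameter is the total noise power, and the numbers of local steps are fixed before the round's samples are drawn.
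\end{abstract}

\section{Introduction}
\label{sec:intro}

Federated learning (FL)~\cite{mcmahan2017} trains a common model on data that remain with the clients. Each round consists of several steps of local stochastic gradient descent (SGD), followed by aggregation at a parameter server (PS). In over-the-air FL (OTA-FL)~\cite{amiri2020}, the clients transmit at once and the wireless channel forms the sum. The weights in this sum are correct only if the clients have exact channel state information (CSI), and weak links are costly to invert. A reconfigurable intelligent surface (RIS)~\cite{wu2019} can strengthen such links.

Several works design local computation and communication together. In~\cite{yang22}, each client adapts its number of local steps to its power budget and divides its update by that number, a normalization also used in FedNova~\cite{wang20}. Reference~\cite{mao22} extends the design to imperfect CSI. In~\cite{roar}, Mao and Yener add an RIS to obtain \alg, and bound its expected squared gradient norm by five error terms. Noisy downlinks and personalization are considered in~\cite{mao24}.

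The proof in~\cite{roar} is an outline that follows the appendix of~\cite{mao22}. It splits the aggregated update into the true gradients along the local trajectories and the accumulated sampling noise, and estimates each as a sum over clients and local steps. The two parts are treated as orthogonal. They are not, since the noise of one step moves the point at which the next gradient is evaluated. This dependence is recognized in~\cite{scaffold}, where the parts are separated at the cost of a factor of two. The recent OTA-FL analysis in~\cite{chen26} also accepts such factors, and treats a common number $\tau$ of local steps with learning rate at most $1/(8L\tau)$ for $L$-smooth losses. The bound of~\cite{roar}, however, allows every learning rate up to $1/L$.

In this paper, we prove the bound of~\cite{roar} without splitting a trajectory. The aggregated update is an average of updates that each use \emph{one} stochastic gradient per client. Although the loss is non-convex, its quadratic upper bound is convex, so it suffices to treat the worst of these updates. For that update, the sampling noise is independent across clients and exactly orthogonal to the true gradients. No accumulated noise or cross term remains to be estimated.

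The other ingredients are standard, and we derive them in place. The one-step calculation is that of biased SGD, as in~\cite[Lemma~2]{ajalloeian20}, and the drift estimate is the usual one under bounded gradients, as in~\cite{stich19}. The division of the bias into drift and misalignment comes from~\cite{mao22}. Jensen's inequality over local steps is itself routinely applied to individual error terms~\cite{mao22,chen26}. Our contribution is to apply it once, to the entire quadratic bound, before any noise is separated.

\section{System Model}
\label{sec:model}

\subsection{Federated Learning Model}

We adopt the setting of~\cite{roar}. There are $m$ clients, and client $i$ has a possibly non-convex loss $F_i:\Rb^d\to\Rb$ and a weight $\alpha_i>0$, with $\sum_i\alpha_i=1$. The objective is
\begin{equation}
F(\w)=\sum_{i=1}^m\alpha_iF_i(\w),
\end{equation}
and $\w_*$ denotes a minimizer. Training begins at a fixed $\w_0$. In round $t=0,\dots,T-1$, client $i$ sets $\w^i_{t,0}=\w_t$ and computes
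\begin{equation}
\w^i_{t,k+1}=\w^i_{t,k}-\eta\,\g^i_{t,k},\qquad
\g^i_{t,k}=\nabla F_i(\w^i_{t,k},\xi^i_{t,k}),
\label{eq:sgd}
\end{equation}
for $0\le k<\tau_t^i$, where $\xi^i_{t,k}$ is a fresh local sample. The step count $\tau_t^i\ge1$ may differ between clients and between rounds.

\subsection{RIS-Assisted Communication Model}

Client $i$ reaches the PS directly and through an RIS with diagonal phase matrix $\mathbf{\Theta}_t$. Its effective gain is
\begin{equation}
h_t^i=h^i_{UB,t}+(\h^i_{UR,t})^H\mathbf{\Theta}_t\h_{RB,t}\in\Cb,
\end{equation}
where $h^i_{UB,t}$, $\h^i_{UR,t}$ and $\h_{RB,t}$ are the client--PS, client--RIS and RIS--PS channels. The client knows an estimate $\hh_t^i\neq0$ and sends a signal $\x_t^i$ with $\E\|\x_t^i\|^2\le P_i$. The PS observes
\begin{equation}
\y_t=\sum_{i=1}^m h_t^i\x_t^i+\z_t.
\end{equation}
The noise has mean zero and satisfies $\E\|\z_t\|^2\le\sigma_c^2$. Thus $\sigma_c^2$ is the \emph{total} noise power, which is how it enters the proof in~\cite{roar}. The model description there uses the same symbol for the variance of each coordinate. With that meaning, $\sigma_c^2$ must be replaced by $d\sigma_c^2$ in the bound (see Example~\ref{ex:noise}).

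\section{Joint Communication and Learning Design}
\label{sec:design}

We recall the parts of \alg{} that enter the analysis.

\subsection{Dynamic Power Control}

Given a server scaling factor $\beta_t>0$, client $i$ transmits
\begin{equation}
\x_t^i=\beta_t^i(\w^i_{t,\tau_t^i}-\w_t),\qquad
\beta_t^i=\frac{\beta_t\alpha_i}{\tau_t^i\hh_t^i}.
\label{eq:signal}
\end{equation}
The parameters obey the design criterion~\cite[Eq.~(12)]{roar}
\begin{equation}
3\eta^2|\beta_t^i|\,\tau_t^iG^2\le P_i,
\label{eq:criterion}
\end{equation}
with $G$ as in Assumption~\ref{a:bounded} below. The PS sets $\w_{t+1}=\w_t+\mathrm{Re}(\y_t)/\beta_t$. We write the modulus and the real part explicitly because the gains are complex and the model is real.\footnote{If pairs of real coordinates are instead packed into complex symbols, the proof applies unchanged with $r_t^i=h_t^i/\hh_t^i$ and the real inner product on $\Cb^{d/2}$.} Put $r_t^i=\mathrm{Re}(h_t^i/\hh_t^i)$ and $\tilde\z_t=\mathrm{Re}(\z_t)/\beta_t$. Then \eqref{eq:sgd} and \eqref{eq:signal} give
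\begin{equation}
\w_{t+1}=\w_t-\eta\vb_t+\tilde\z_t,\quad
\vb_t=\sum_{i=1}^m\frac{\alpha_ir_t^i}{\tau_t^i}\sum_{k=0}^{\tau_t^i-1}\g^i_{t,k}.
\label{eq:update}
\end{equation}

\subsection{Phase Design}

\alg{} selects $\mathbf{\Theta}_t$ at the start of the round by successive convex approximation. The phases affect \eqref{eq:update} only through the gains and the chosen parameters, so we allow any phase rule for which \eqref{eq:criterion} holds.

Let $\Fc_t$ comprise the history before round $t$, together with that round's channels, estimates, phases, $\beta_t$ and step counts. Write $\E_t=\E[\,\cdot\mid\Fc_t]$. Given $\Fc_t$, the samples $\xi^i_{t,k}$ and the noise $\z_t$ are drawn independently from their respective distributions. This makes precise the convention of~\cite{roar,mao22}, whose proofs take sampling, channel noise and estimation error to be independent, and treat $\tau_t^i$ and $\beta_t$ as constants within a round. The step counts may depend arbitrarily on the channels and the past, but not on the current samples (see Example~\ref{ex:stop}).

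\section{Convergence Analysis}
\label{sec:conv}

The three assumptions are those of~\cite{roar}. Each holds for every client $i$ and all $\w,\w'\in\Rb^d$, with $\xi$ a sample of client $i$.

\begin{assum}[Smoothness]\label{a:smooth}
For some $L>0$, $\|\nabla F_i(\w)-\nabla F_i(\w')\|\le L\|\w-\w'\|$.
\end{assum}

\begin{assum}[Mean and Variance]\label{a:unbiased}
$\E\nabla F_i(\w,\xi)=\nabla F_i(\w)$ and $\E\|\nabla F_i(\w,\xi)-\nabla F_i(\w)\|^2\le\sigma^2$.
\end{assum}

\begin{assum}[Second Moment]\label{a:bounded}
For some $G>0$, $\E\|\nabla F_i(\w,\xi)\|^2\le G^2$.
\end{assum}

The following is Theorem~1 of~\cite{roar}. Its left side is a number, so the quantities on the right that may be random appear here under an expectation.

\begin{theorem}[Convergence Rate of \alg]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:bounded} hold and let $0<\eta\le1/L$. The iterates of Sec.~\ref{sec:design} satisfy
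\begin{align*}
&\min_{0\le t<T}\E\|\nabla F(\w_t)\|^2
\le\underbrace{\frac{2(F(\w_0)-F(\w_*))}{T\eta}}_{\text{optimization}}
+\underbrace{\frac{L\sigma_c^2}{\eta\beta^2}}_{\text{channel noise}}\\
&\quad+\underbrace{\frac{2mL^2}{9\eta^2G^2}\sum_{i=1}^m\frac{\alpha_i^2P_i^2}{\beta_i^2}}_{\text{local update}}
+\underbrace{\frac{L\eta\sigma^2}{T}\sum_{t=0}^{T-1}\sum_{i=1}^m\alpha_i^2\,\E\bigg|\frac{h_t^i}{\hh_t^i}\bigg|^2}_{\text{statistical}}\\
&\quad+\underbrace{\frac{2mG^2}{T}\sum_{t=0}^{T-1}\sum_{i=1}^m\alpha_i^2\,\E\bigg|1-\frac{h_t^i}{\hh_t^i}\bigg|^2}_{\text{channel estimation}},
\end{align*}
where $\frac1{\beta^2}=\frac1T\sum_{t=0}^{T-1}\E\frac1{\beta_t^2}$ and $\frac1{\beta_i^2}=\frac1T\sum_{t=0}^{T-1}\E\frac1{|\beta_t^i|^2}$.
\end{theorem}

\begin{proof}
Fix $t$ and condition on $\Fc_t$. Write $\g=\nabla F(\w_t)$, $r_i=r_t^i$, $\tau_i=\tau_t^i$, and define the convex function
\[
Q(\vb)=L\eta\|\vb\|^2-2\langle\g,\vb\rangle.
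\]
Assumption~\ref{a:smooth} gives $F(\w_t+\sv)\le F(\w_t)+\langle\g,\sv\rangle+\frac L2\|\sv\|^2$ for all $\sv$. Take $\sv=-\eta\vb_t+\tilde\z_t$. Since $\tilde\z_t$ has mean zero and is independent of $\vb_t$,
\begin{equation}
\frac2\eta\big(\E_tF(\w_{t+1})-F(\w_t)\big)\le\E_tQ(\vb_t)+\frac{L\sigma_c^2}{\eta\beta_t^2}.
\label{eq:descent}
\end{equation}

\emph{One gradient per client.} By \eqref{eq:update}, $\vb_t$ is the average of the vectors $\vb^{\kb}=\sum_i\alpha_ir_i\g^i_{t,k_i}$ over all tuples $\kb=(k_1,\dots,k_m)$ with $0\le k_i<\tau_i$. Fix a tuple that maximizes $\E_tQ(\vb^{\kb})$, a choice that depends only on $\Fc_t$. By convexity, $\E_tQ(\vb_t)\le\E_tQ(\vb^{\kb})$.

Let $\ub_i=\w^i_{t,k_i}$, which depends only on the first $k_i$ samples of client $i$. The $m$ samples $\xi^i_{t,k_i}$ are therefore independent of one another and of $(\ub_1,\dots,\ub_m)$. Given these points, Assumption~\ref{a:unbiased} shows that $\vb^{\kb}$ has mean $\ab=\sum_i\alpha_ir_i\nabla F_i(\ub_i)$ and variance at most $V_t=\sigma^2\sum_i\alpha_i^2|r_i|^2$. Using $L\eta\le1$ in the second line, we obtain
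\begin{align}
\E_tQ(\vb_t)&\le\E_tQ(\ab)+L\eta V_t\nonumber\\
&\le\E_t\|\ab-\g\|^2-\|\g\|^2+L\eta V_t.
\label{eq:onestep}
\end{align}

\emph{Bias.} The vector $\ab-\g$ is the sum of the $2m$ vectors
\begin{equation}
\alpha_i\big(\nabla F_i(\ub_i)-\nabla F_i(\w_t)\big),\quad
\alpha_i(r_i-1)\nabla F_i(\ub_i).
\label{eq:pieces}
\end{equation}
As $\ub_i-\w_t$ is a sum of $k_i$ steps, each with second moment at most $\eta^2G^2$, we have $\E_t\|\ub_i-\w_t\|^2\le k_i^2\eta^2G^2$. Also, $\|\nabla F_i\|\le G$ by Assumptions~\ref{a:unbiased} and~\ref{a:bounded}. Smoothness and the Cauchy--Schwarz inequality give
\begin{equation}
\E_t\|\ab-\g\|^2\le2mG^2\sum_{i=1}^m\alpha_i^2\big(L^2\eta^2\tau_i^2+|1-r_i|^2\big).
\label{eq:bias}
\end{equation}
Call the right side $B_t$.

\emph{Summation.} We may assume that the claimed bound is finite. Combining \eqref{eq:descent}, \eqref{eq:onestep} and \eqref{eq:bias}, taking expectations and summing over $t$ yields
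\begin{multline}
\sum_{t=0}^{T-1}\E\|\nabla F(\w_t)\|^2\le\frac2\eta\big(F(\w_0)-\E F(\w_T)\big)\\
+\sum_{t=0}^{T-1}\E\Big[\frac{L\sigma_c^2}{\eta\beta_t^2}+L\eta V_t+B_t\Big].
\label{eq:sum}
\end{multline}
Here $F(\w_T)\ge F(\w_*)$, $|r_t^i|\le|h_t^i/\hh_t^i|$ and $|1-r_t^i|\le|1-h_t^i/\hh_t^i|$, while \eqref{eq:criterion} gives $\tau_t^i\le P_i/(3\eta^2G^2|\beta_t^i|)$. Substituting and dividing by $T$ proves the theorem.
\end{proof}

The proof bounds the average over rounds as well as the minimum.\footnote{The range $1\le t\le T$ is covered too. Smoothness gives $F(\w_*)\le F(\w-\eta\nabla F(\w))\le F(\w)-\frac\eta2\|\nabla F(\w)\|^2$. Using this at $\w=\w_T$ in \eqref{eq:sum} adds the term $t=T$ to the left side at no cost.} Keeping one gradient per client forgoes any variance reduction from averaging over local steps. This costs nothing here, because the statistical term of Theorem~\ref{thm:main} has no factor $1/\tau_t^i$. The variance reduction across clients, expressed by the weights $\alpha_i^2$, is retained.

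Changing one line gives a sharper bound, in which the local update error vanishes if every client takes a single step.

\begin{corollary}\label{cor:sharp}
Let $b_t=\sum_i\alpha_i\big(L\eta(\tau_t^i-1)+|1-r_t^i|\big)$ and $V_t=\sigma^2\sum_i\alpha_i^2|r_t^i|^2$. In the setting of Theorem~\ref{thm:main}, with or without \eqref{eq:criterion},
\begin{multline*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\w_t)\|^2\le\frac{2(F(\w_0)-F(\w_*))}{T\eta}+\frac{L\sigma_c^2}{\eta\beta^2}\\
+\frac1T\sum_{t=0}^{T-1}\E\big[L\eta V_t+G^2b_t^2\big].
\end{multline*}
\end{corollary}

\begin{proof}
Apply the triangle inequality for $(\E_t\|\cdot\|^2)^{1/2}$ to the vectors \eqref{eq:pieces} and use $k_i\le\tau_i-1$. This gives $\E_t\|\ab-\g\|^2\le G^2b_t^2$, which replaces $B_t$ in \eqref{eq:sum}.
\end{proof}

Under the same conventions, the Cauchy--Schwarz inequality applied to $b_t$ recovers the convergence bound of~\cite{mao22}. With $r_t^i=1$, it recovers that of~\cite{yang22} for $\eta\le1/L$.

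\section{Numerical Examples}
\label{sec:examples}

The proof above does not depend on this section. We give three examples that can be checked by hand. The first concerns the earlier argument, and the other two justify our reading of the model. They use the Huber function, with $H(\w)=\frac12\|\w\|^2$ for $\|\w\|\le1$ and $H(\w)=\|\w\|-\frac12$ otherwise. Its gradient is the projection onto the unit ball, so $L=1$.

Throughout, $h_t^i=\hh_t^i=\beta_t=1$ and $P_i=3\eta^2G^2$. Every stochastic gradient has norm at most $G$, so both \eqref{eq:criterion} and the power constraint hold. Random signs are equiprobable.

\begin{example}[The Omitted Correlation]\label{ex:cross}
Write $\vb_t=\Ab+\Mb$, where $\Ab$ is obtained by replacing each $\g^i_{t,k}$ in \eqref{eq:update} with $\nabla F_i(\w^i_{t,k})$. When $\nabla F(\w_t)=0$, $\sigma_c=0$ and $\eta=L=1$, the intermediate inequality~\cite[Eq.~(22)]{roar} reads
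\begin{equation}
\E_tF(\w_{t+1})-F(\w_t)\le\tfrac12\E_t\|\Ab\|^2+\tfrac12\E_t\|\Mb\|^2.
\label{eq:false}
\end{equation}
Smoothness gives this only with the additional term $\E_t\langle\Ab,\Mb\rangle$.

Take $d=1$, $w_0=0$, and two clients with weights $1/10$ and $9/10$, each making two steps. Client~1 has sample losses $-H(w)+\xi w$ with $\xi=\pm1$, and client~2 has the deterministic loss $H$. Then $F=\frac45H$, $\sigma=1$ and $G=2$. In round $0$, client~2 stays at the origin, and client~1 computes the gradients $\xi_0$ and $\xi_0+\xi_1$. Hence
\[
A=\frac{\xi_0}{20},\qquad M=\frac{\xi_0+\xi_1}{20},\qquad w_1=-\frac{2\xi_0+\xi_1}{20}.
\]
The left side of \eqref{eq:false} is $\frac25\E w_1^2=4/800$, and the right side is $3/800$. Thus \eqref{eq:false} fails, although Theorem~\ref{thm:main} is true.
\end{example}

\begin{example}[Noise Power]\label{ex:noise}
Take one client with $F=H$, exact gradients, $G=1$ and one step per round. Let $\|\w_0\|=1$, $\eta=0.1$, $T=100$ and $\z_t\sim\mathcal N(\mathbf0,0.01\,\mathbf I_d)$. Inserting the per-coordinate variance $0.01$ for $\sigma_c^2$ would give the bound $0.1+0.1+0.02=0.22$ in every dimension. For $t\ge1$, the density of $\w_t$ is at most $(0.02\pi)^{-d/2}$, so
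\[
\Pr(\|\w_t\|<1)\le\frac{50^{d/2}}{\Gamma(d/2+1)}\to0\quad\text{as }d\to\infty.
\]
Therefore $\min_t\E\|\nabla F(\w_t)\|^2\to1$, and $\sigma_c^2$ cannot be read as a per-coordinate variance.
\end{example}

\begin{example}[Sample-Dependent Step Counts]\label{ex:stop}
We adapt the Huber example for biased gradients in~\cite{ajalloeian20}. Take $m=d=1$ and sample losses $H(w)+\xi w$ with $\xi=\pm4$, so that $\sigma=4$ and $G=5$. Let $\sigma_c=0$, $w_0=2$ and $\eta=T^{-2/3}$. Suppose that the client stops after one step if its first sample is $-4$, and after two steps otherwise.

The averages $\bar\xi_t$ of the samples used in each round are i.i.d., with mean $-1$ and variance $11$. Since $H'\le1$, we have $w_t\ge2-\eta\sum_{s<t}(1+\bar\xi_s)$. Chebyshev's inequality gives $\Pr(w_t<1)\le11\,T^{-1/3}$ for $t\le T$. As $T\to\infty$, the left side of Theorem~\ref{thm:main} tends to $1$, while the right side is at most $3/(T\eta)+200\eta^2+16\eta\to0$. The bound therefore does not extend to general step counts that depend on the current samples.
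\end{example}

\section{Conclusion}
\label{sec:conclusion}

We have proved the convergence bound of \alg{} with its original constants, for every $\eta\le1/L$ and for unequal numbers of local steps. A single use of convexity reduces each round to one stochastic gradient per client, after which a mean--variance identity and a bias estimate finish the proof. The reduction removes the analysis of accumulated local noise, and with it the correlation that invalidates a step of the earlier argument. It also gives a sharper bound that covers the two predecessors of \alg{} without an RIS.

\end{document}
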